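# Asymptotic Identifiability of Nonparametric Item Response Models from Low-Order Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas (2001) and He (2024) showed that the joint distribution of the responses to a long test nearly determines its monotone item response functions. Many applications, however, use the distribution of only $k$ items at a time. We ask what such margins identify as the number of items $n$ grows. Third-order margins never suffice for smooth items: every smooth sequence in He's class has a competitor in that class with exactly the same third-order margins and with every response function moved by a fixed amount. Fourth-order margins suffice once the items are sufficiently varied. For logistic and normal ogive items with well-spread parameters, and for $k$ between four and a small power of $n$, the remaining ambiguity has exact order $1/(k\log n)$ and $1/(k\sqrt{\log n})$, respectively.

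## 1. Introduction

Nonparametric item response theory describes each item by an increasing item response function (IRF) of unspecified shape. A standard way to check a parametric model is to compare its IRFs with nonparametric ones. The comparison is informative only if the data determine the nonparametric IRFs.

Douglas (2001) proved that the IRFs are determined in the limit of long tests, and bounded the rate of convergence. He (2024) enlarged the model class to cover the normal ogive and four-parameter logistic models. Williams (2019) obtained related results for binary proxies in econometrics. For a known link function and an unknown latent distribution, Cui and Xu (2026) showed that the ambiguity of the item parameters vanishes faster than any power of the test length.

All of these results use the joint distribution of a growing number of responses from one person. In a matrix-sampled assessment, the item bank is large but each examinee receives a short booklet (Mislevy et al., 1992). Even with complete data, limited-information fit statistics use only low-order margins (Maydeu-Olivares and Joe, 2005). In a locally independent model with a uniform latent trait $\Theta$, the margins of order $k$ are

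$$
P(Y_i=1\text{ for all }i\in S)=\int_0^1\prod_{i\in S}P_i(\theta)\,d\theta,\qquad |S|\le k. \tag{1}
$$

Can a large bank make up for a small $k$? We give three answers.

1. For $k\le3$ it cannot, whatever smooth items the bank contains (Theorem 1).
2. For $k\ge4$ it can, provided the items are varied (Theorem 2).
3. For the two parametric families studied by He (2024), the gain is logarithmic in $n$. We determine the sharp rate jointly in $n$ and $k$ (Theorems 3 and 4).

The closest precedent for the distinction between three and four is due to Vandermeulen and Scott (2019). They showed that a finite mixture with linearly independent components is determined among all finite mixtures by four observations per group, and that three can fail. Theorem 2 is an analogue of their positive result for a continuous trait. Theorem 1 goes beyond a counterexample: it applies to every smooth bank, and the competitor is itself unidimensional, strictly increasing and continuously differentiable. The usual three-measurement arguments (Allman et al., 2009; Hu and Schennach, 2008) restrict the competitor through its number of classes or through injectivity. Theorem 1 shows that monotonicity cannot replace such restrictions.

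The closest precedent for the rates concerns identical items. There (1) is a truncated moment problem, with worst-case Wasserstein ambiguity of order $1/k$ (Tian et al., 2017). We know of no earlier result that measures what a variety of items adds.

Section 2 gives the conditions and examples. Section 3 states and proves the theorems, and Section 4 discusses them. The appendix contains the lemmas and the remaining proofs.

## 2. Set-up

A model $\mathcal P_n=\{P_{n,1},\dots,P_{n,n}\}$ consists of nondecreasing functions from $(0,1)$ to $[0,1]$. We consider triangular sequences, so models with different $n$ need not be related. The index $n$ is often omitted.

Two models $\mathcal P_n$ and $\mathcal P_n^*$ are *$k$-equivalent* if they have the same margins (1). We write $E$ and $\|\cdot\|_p$ for expectations and norms under $\mathcal P_n$, and add a star for $\mathcal P_n^*$. Since $Y_i^2=Y_i$, $k$-equivalence means that

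$$
E\,q(Y_1,\dots,Y_n)=E^*q(Y_1,\dots,Y_n)\quad\text{for every polynomial $q$ of degree at most $k$.} \tag{2}
$$

Fix $\alpha\in(0,1/2)$. The *ambiguity* of $\mathcal P_n$ is

$$
\Delta_{n,k}=\sup_{\mathcal P_n^*}\ \max_{i\le n}\ \sup_{\alpha\le\theta\le1-\alpha}|P_{n,i}(\theta)-P^*_{n,i}(\theta)|,
$$

where $\mathcal P_n^*$ ranges over all $k$-equivalent models, smooth or not. Positive constants $c,C$ may change from line to line. They never depend on $n$, $k$, $i$ or the competitor.

### 2.1 Conditions

Conditions 1–4 describe the class of He (2024). The first two apply to every model in this paper.

**Condition 1.** The responses are conditionally independent given a scalar trait $\Theta$.

**Condition 2.** $\Theta$ is uniform on $(0,1)$.

**Condition 3.** The IRFs are continuously differentiable. On each compact subinterval of $(0,1)$, their derivatives lie between two positive constants that do not depend on $(n,i)$.

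**Condition 4.** The limits $\kappa_{n,i}=P_{n,i}(0+)$ and $\gamma_{n,i}=P_{n,i}(1-)$ are approached uniformly in $(n,i)$.

The negative result needs a little more smoothness, at a single point.

**Condition 5.** For some $\theta_0\in(0,1)$, $\ \sup_{n,i}|P'_{n,i}(\theta)-P'_{n,i}(\theta_0)|\to0$ as $\theta\to\theta_0$.

The positive result needs varied items, since identical items reveal only $k$ moments of their common IRF. Define the standardized responses and IRFs

$$
\tilde Y_i=\frac{Y_i-\kappa_i}{\gamma_i-\kappa_i},\qquad \tilde P_i=\frac{P_i-\kappa_i}{\gamma_i-\kappa_i}.
$$

Condition 3 bounds the denominators away from zero. Call $f\in L^2(0,1)$ *recurrent* if, for every $\epsilon>0$, the number of items with $\|\tilde P_{n,i}-f\|_2<\epsilon$ tends to infinity.

**Condition 6.** The recurrent functions and the constants span a dense subspace of $L^2(0,1)$.

### 2.2 Examples

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\Lambda=\Phi^{-1}(\Theta)$. Both examples have the form

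$$
P_{n,i}=Q_{n,i}\circ\Phi^{-1},\qquad Q_{n,i}(\lambda)=\kappa_{n,i}+(\gamma_{n,i}-\kappa_{n,i})\,G\big(a_{n,i}(\lambda-b_{n,i})\big). \tag{3}
$$

We assume $1/C_0\le a_{n,i}\le C_0$, $|b_{n,i}|\le C_0$ and $\gamma_{n,i}-\kappa_{n,i}\ge1/C_0$ for some constant $C_0$.

The parameters are *spread* over a set $\mathcal R$ if there is $\tau>0$ such that, for all large $n$, every point of $\mathcal R$ is within $n^{-\tau}$ of $(a_{n,i},b_{n,i})$ for at least $n^\tau$ items $i$.

**Example 1. Normal Ogive Model.** Here $G=\Phi$, and we put $\Omega_n=\sqrt{\log n}$. The sequence is called *spread* if its parameters are spread over a nondegenerate rectangle $\mathcal R$.

**Example 2. Four-Parameter Logistic Model.** Here $G(x)=e^x/(1+e^x)$, and we put $\Omega_n=\log n$. The sequence is called *spread* if its parameters are spread over a segment $\mathcal R=\{a_0\}\times[b_1,b_2]$ with $b_1<b_2$. This allows the Rasch model.

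For instance, suppose the pairs $(a_{n,i},b_{n,i})$ are drawn independently from a density bounded below on a rectangle. The Chernoff bound and the Borel–Cantelli lemma show that the sequence is almost surely spread, with $\tau=1/4$.

**Proposition 1.** *The sequences of Examples 1 and 2 satisfy Conditions 1–5. If they are spread, they also satisfy Condition 6.*

## 3. Results

We begin with margins of order three.

**Theorem 1.** *Let $\{\mathcal P_n\}$ satisfy Conditions 1–5. There are $c>0$, $\theta_1\in(0,1)$ and a sequence $\{\mathcal P_n^*\}$ satisfying Conditions 1–4 such that, for every $n$, the models $\mathcal P_n$ and $\mathcal P_n^*$ are $3$-equivalent and*

$$
\min_{i\le n}|P_{n,i}(\theta_1)-P^*_{n,i}(\theta_1)|\ge c .
$$

*Proof.* Take $J=[-3,3]$ and $\beta,W,\mathsf L$ from Lemma 1. Put $F(u)=-3+\int_{-3}^uW$. Applying that lemma to constants gives $F(3)=3$. Thus $F$ is a $C^1$ diffeomorphism of $J$, and $F(u_*)\ne u_*$ for some $u_*$.

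For small $h>0$, let $f_i(x)=P_i(\theta_0+hx)$ on $J$. Write $f_i=\ell_i+r_i$, where $\ell_i$ is the least-squares affine approximation to $f_i$ with weight $\beta$. Define

$$
P_i^*(\theta_0+hF(u))=\ell_i(u)+(\mathsf Lr_i)(u),\qquad u\in J,
$$

and let $P_i^*=P_i$ elsewhere. By Lemma 1, the values and derivatives match at $\theta_0\pm3h$, and the integrals (1) agree for $|S|\le3$.

By Condition 5, $f_i$ differs from its tangent at $0$ by $o(h)$ in $C^1(J)$ as $h\to0$, uniformly in $(n,i)$. The least-squares projection is bounded and fixes affine functions, and $\mathsf L$ is bounded. Hence $\ell_i+\mathsf Lr_i$ also differs from that tangent by $o(h)$ in $C^1(J)$.

The tangent has slope $hP_i'(\theta_0)$, which lies between $ch$ and $Ch$. So for a small fixed $h$, the $P_i^*$ are increasing and satisfy Conditions 3 and 4. At $\theta_1=\theta_0+hF(u_*)$,

$$
P_i^*(\theta_1)-P_i(\theta_1)=hP_i'(\theta_0)\{u_*-F(u_*)\}+o(h),
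$$

which is bounded away from zero when $h$ is small and fixed. ∎

One more order is enough to restore the conclusion of He's theorem for varied items.

**Theorem 2.** *Let $\{\mathcal P_n\}$ satisfy Conditions 1–4 and 6. Then $\Delta_{n,4}\to0$. Moreover, every $4$-equivalent sequence $\{\mathcal P_n^*\}$ satisfying Condition 4 has*

$$
\lim_{n\to\infty}\max_{i\le n}\sup_{0<\theta<1}|P_{n,i}(\theta)-P_{n,i}^*(\theta)|=0 .
$$

*Proof.* It suffices to show that $\max_i\|P_{n,i}-P^*_{n,i}\|_2\to0$ for every $4$-equivalent sequence. Monotonicity of $P^*_{n,i}$ and Condition 3 for $P_{n,i}$ then give uniform convergence on compact intervals. Condition 4 for both sequences extends it to $(0,1)$.

Suppose the claim fails. By Helly's selection theorem, there are items $i_n$ such that, along a subsequence, $P_{n,i_n}\to p$ and $P^*_{n,i_n}\to p^*$ in $L^2$ with $p\ne p^*$.

Choose recurrent functions $f_1,f_2,\dots$ that, together with $f_0=1$, span a dense subspace. For each $j\ge1$, average the $\tilde Y_i$ over a growing set of items whose standardized IRFs tend to $f_j$. These averages are bounded and approach $f_j(\Theta)$ in $\|\cdot\|_2$.

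Under the competitor, the averages have vanishing conditional variances and bounded nondecreasing conditional means. Along a diagonal subsequence, they therefore approach $f_j^*(\Theta)$ in $\|\cdot\|_2^*$, where $f_j^*$ is bounded and nondecreasing. With $f_0^*=1$, (2) gives

$$
\int f_{j_1}f_{j_2}f_{j_3}f_{j_4}=\int f^*_{j_1}f^*_{j_2}f^*_{j_3}f^*_{j_4},\qquad \int pf_j=\int p^*f_j^* .
$$

Thus $f_j\mapsto f_j^*$ extends to a linear isometry $\mathsf T$ on $L^2(0,1)$ that preserves integrals. Expanding the squares shows that

$$
\|f_j^*\,\mathsf Tf-\mathsf Tg\|_2=\|f_jf-g\|_2
$$

for $f,g$ in the span, and hence for all $f,g\in L^2$. Taking $g=f_jf$ and iterating gives $\mathsf T(f_j^m)=(f_j^*)^m$ for every $m$.

So $f_j(\Theta)$ and $f_j^*(\Theta)$ have the same moments, and hence the same distribution. Both functions are nondecreasing, so they agree almost everywhere. Then $p-p^*$ is orthogonal to every $f_j$, a contradiction. ∎

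The main result gives the rate of this convergence and its dependence on $k$.

**Theorem 3.** *Let $\{\mathcal P_n\}$ be a spread sequence from Example 1 or 2. There are $c_0,c,C>0$ such that, for all large $n$ and all $4\le k\le n^{c_0}$,*

$$
\frac{c}{k\,\Omega_n}\le\Delta_{n,k}\le\frac{C}{k\,\Omega_n}.
$$

*Proof.* The lower bound follows from Theorem 4 below. For the upper bound, we construct weighted scores that behave like exponentials of frequency up to order $\Omega_n$. Fourth-order margins force the same behavior under every competitor, and powers of the scores reach frequencies of order $k\Omega_n$.

Let $(a_0,b_0)$ be the center of $\mathcal R$, and set

$$
\begin{aligned}
&X=a_0(\Lambda-b_0),&&\Gamma=\Phi&&\text{in Example 1},\\
&X=G(a_0(\Lambda-b_0)),&&\Gamma(x)=x&&\text{in Example 2}.
\end{aligned} \tag{4}
$$

In both cases $X=x(\Theta)$, where $x(\cdot)$ is smooth with positive derivative.

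A *score* is an expression $z_0+\sum_iz_iY_i$ with complex coefficients. Its *size* is $(\sum_{i\ge1}|z_i|^2)^{1/2}$. Under any model, the size bounds the $L^2$ distance between a score and its conditional mean given $\Theta$.

Take $\Omega$, $\eta=n^{-c_2}$, $\chi$ and the scores $U,V_t$ from Lemma 2. Put $c_0=c_2/6$, $r=\lfloor k/2\rfloor$ and $T=r\Omega$. Then $T$ has order $k\Omega_n$, and $T^5\eta\to0$. Fix a $k$-equivalent competitor and define

$$
Z_t=1+\int_0^tV_s\,ds,\qquad \hat X=\operatorname{Im}V_0,\qquad X^*=E^*[\hat X\mid\Theta],\qquad u^*(\Theta)=E^*[U\mid\Theta].
$$

The function $u^*$ is nondecreasing because $U$ has nonnegative item weights.

**Step 1. Exponentials under both models.** For $|t|\le\Omega$, Lemma 2 gives $\|V_t-\mathrm iXe^{\mathrm itX}\|_4\le3\eta$. Hence $\|\hat X-X\|_4\le3\eta$ and $\|Z_t-e^{\mathrm itX}\|_4\le3\Omega\eta$. By Hölder's inequality,

$$
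\|V_t-\mathrm i\hat XZ_t\|_2\le C\Omega\eta .
$$

The polynomial $|V_t-\mathrm i\hat XZ_t|^2$ has degree at most four, so the same bound holds under the competitor.

For each response pattern, $e^{-\mathrm it\hat X}Z_t$ equals $1$ at $t=0$ and has derivative $e^{-\mathrm it\hat X}(V_t-\mathrm i\hat XZ_t)$ for almost every $t$. Integrating gives

$$
\|Z_t-e^{\mathrm it\hat X}\|_2+\|Z_t-e^{\mathrm it\hat X}\|_2^*\le C|t|\,\Omega\eta . \tag{5}
$$

**Step 2. Frequencies up to $T$.** By Lemma 2, $Z_t$ is within $\Omega\sqrt k\,\eta\le1/k$ of $1-\chi(X)+\chi(X)e^{\mathrm itX}$ in $\|\cdot\|_k$. The latter variable has modulus at most one. Since $2r-2\le k$, (2) gives

$$
E^*|Z_t|^{2r-2}=E|Z_t|^{2r-2}\le e.
$$

For $|w|=1$ we have $|z^r-w^r|\le r|z-w|\max(1,|z|)^{r-1}$. By (5) and the Cauchy–Schwarz inequality, $Z_t^r$ is therefore within $CT^2\eta$ of $e^{\mathrm irt\hat X}$ in $L^1$ under both models.

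Apply (2) to $Z_t^r$ and $Y_iZ_t^r$. Then replace $\hat X$ by $X$ under the true model and by $X^*$ under the competitor, at a cost of $CT\eta$. With $P_0=P_0^*=1$, we obtain for large $n$

$$
\big|E[P_i^*(\Theta)e^{\mathrm isX^*}]-E[P_i(\Theta)e^{\mathrm isX}]\big|\le T^{-3},\qquad |s|\le T,\quad 0\le i\le n. \tag{6}
$$

**Step 3. Aligning the trait scales.** We first show that

$$
D:=|\Gamma(X^*)-u^*(\Theta)|\quad\text{satisfies}\quad ED\le T^{-3}. \tag{7}
$$

In Example 2, let $L=\hat X$. In Example 1, let

$$
L=\frac12+\frac1\pi\int_0^\Omega\frac{\operatorname{Im}Z_t}{t}\,e^{-t^2/2}\,dt .
$$

Under both models, $L$ is within $C\Omega\eta$ of $\Gamma(\hat X)$ in $L^2$. In Example 1 this follows from (5), the Fourier inversion formula for $\Phi$, and $e^{-\Omega^2/2}\le\eta$.

Lemma 2(i) now gives $\|U-L\|_2\le C\Omega\eta$. Since $U-L$ is a score, (2) transfers this bound to the competitor. Thus $\|U-\Gamma(\hat X)\|_2^*\le C\Omega\eta$. Both $U$ and $\hat X$ have size at most $\eta$, and (7) follows.

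Let $f$ be the density of $X$, and let $\delta(s)=Ee^{\mathrm isX^*}-Ee^{\mathrm isX}$. Esseen's inequality (Feller, 1971, Section XVI.3) states that

$$
\sup_y|P(X^*\le y)-P(X\le y)|\le\frac1\pi\int_{-T}^T\frac{|\delta(s)|}{|s|}\,ds+\frac{24\sup f}{\pi T}.
$$

We have $E|X^*|\le\|\hat X\|_2^*=\|\hat X\|_2\le C$. Together with (6), this gives $|\delta(s)|\le\min(T^{-3},C|s|)$. The right side of Esseen's inequality is therefore at most $C/T$.

Fix $\theta\in[\alpha,1-\alpha]$. For a large constant $C'$, the event

$$
\{X^*\le x(\theta+C'/T),\ D\le1/T\}
$$

has probability greater than $\theta$. It therefore contains a trait value above $\theta$. By monotonicity, $u^*(\theta)\le\Gamma(x(\theta+C'/T))+1/T$. The corresponding lower bound follows in the same way. So for large $n$, the point $x_0=\Gamma^{-1}(u^*(\theta))$ is well defined and

$$
|x_0-x(\theta)|\le C/T. \tag{8}
$$

**Step 4. Individual items.** Let

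$$
K(y)=\Big(\frac{\sin(y/6)}{y/6}\Big)^6,\qquad H_\pm(y)=yK(y\mp1).
$$

The Fourier transforms of $H_\pm$ are bounded and supported in $[-1,1]$. Moreover,

$$
yH_\pm(y)\ge0,\qquad |H_\pm(y)|\le C\min(1,|y|),\qquad \int H_\pm=\pm\int K,\qquad \int|yH_\pm(y)|\,dy<\infty .
$$

Put $p=P_i^*(\theta)$ and consider $\{P_i^*(\Theta)-p\}H_\pm(T(X^*-x_0))$. This product can be negative only when $\Theta-\theta$ and $X^*-x_0$ have opposite signs. In that case monotonicity of $u^*$ gives $|\Gamma(X^*)-\Gamma(x_0)|\le D$, so $\min(1,|X^*-x_0|)\le CD$. The product is thus always at least $-CTD$. By (6), (7) and Fourier inversion,

$$
E\big[\{P_i(\Theta)-p\}H_\pm(T(X-x_0))\big]\ge-CT^{-2}. \tag{9}
$$

Write $P_i(\Theta)=q_i(X)$. The function $(q_i-p)f$, extended by zero if necessary, is Lipschitz on $\mathbb R$ uniformly in $(n,i,p)$. In Example 2 this holds because $|q_i'(y)|\le C/\{y(1-y)\}$, while $f$ and $f'$ vanish faster than any power at $0$ and $1$. The left side of (9) therefore equals

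$$
\pm T^{-1}\{q_i(x_0)-p\}f(x_0)\int K+O(T^{-2}).
$$

Since $f(x_0)\ge c$, using both signs gives $|q_i(x_0)-p|\le C/T$. By (8), $|P_i(\theta)-P_i^*(\theta)|\le C/T$. ∎

The matching lower bound needs no spread, holds for every $k$, and is attained within He's class.

**Theorem 4.** *Let $\{\mathcal P_n\}$ be any sequence from Example 1 or 2. For all large $n$ and all $1\le k\le n$, there are a $k$-equivalent model $\mathcal P_n^*$ and a point $\theta_{n,k}\in[\alpha,1-\alpha]$ such that*

$$
\min_{i\le n}|P_{n,i}(\theta_{n,k})-P^*_{n,i}(\theta_{n,k})|\ge\frac{c}{k\,\Omega_n}.
$$

*These models satisfy Conditions 1–4 uniformly in $(n,k)$.*

*Proof.* Put $R=(\log n)/\Omega_n$ and $M=n^6$. On $[-R,R]$, write $\lambda=R\cos\varphi$ with $0\le\varphi\le\pi$.

If $\beta$ is even and $\pi$-periodic with mean one, then $\beta(M\varphi)-1$ contains only the frequencies $2M,4M,\dots$. Hence

$$
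\int_0^\pi\beta(M\varphi)\,p(\cos\varphi)\,d\varphi=\int_0^\pi p(\cos\varphi)\,d\varphi\quad\text{for polynomials $p$ of degree below $2M$.} \tag{10}
$$

**Step 1. An equivalent model with polynomial pieces.** Take the perturbations $h_i$ from Lemma 3. They change each margin by at most $e^{-n^3}$. Lemma 4 supplies $\tilde h_i$ and $\tilde\sigma$, supported in $[R,R+2]$, that cancel these changes exactly. Thus $Q_i^*=Q_i+h_i+\tilde h_i$ satisfies

$$
\int\prod_{i\in S}Q_i^*\,(\phi+\tilde\sigma)\,d\lambda=\int\prod_{i\in S}Q_i\,\phi\,d\lambda\quad\text{for all }S,\text{ including }S=\emptyset .
$$

On the set where $M\varphi\in[3\pi/8,5\pi/8]+\pi\mathbb Z$, each $Q_i^*$ agrees with a single polynomial of degree at most $d$, where $\log n\le d\le C\log n$.

**Step 2. A reweighting that leaves the margins unchanged.** Let $\beta$ be the $\pi$-periodic tent function of height $8$ with base $[3\pi/8,5\pi/8]$. It is even and has mean one. Put $q=\lceil R^2\rceil$ and $m=kd+2q+1$. Define

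$$
\sigma(\lambda)=\tfrac1{100}\sin^{2q-1}(\varphi)\cos(m\varphi)\,\beta(M\varphi)\quad\text{for }|\lambda|\le R,
$$

and $\sigma=0$ elsewhere. Since $\sin^{2q-1}\varphi\le e^{-\lambda^2/2}$, we have $|\sigma|\le\phi/2$.

Let $|S|\le k$. On the support of $\sigma$, the function $\sin^{2q}(\varphi)\prod_{i\in S}Q_i^*$ equals $p_S(\cos\varphi)$ for a polynomial $p_S$ of degree less than $m$. By (10),

$$
\int\sigma\prod_{i\in S}Q_i^*\,d\lambda=\frac R{100}\int_0^\pi\cos(m\varphi)\,p_S(\cos\varphi)\,d\varphi=0 .
$$

So $f^*=\phi+\sigma+\tilde\sigma$ is a continuous probability density. Let $F^*$ be its distribution function, and put $P_i^*=Q_i^*\circ(F^*)^{-1}$. These functions have the required margins.

The ratios $f^*/\phi$ and $(Q_i^*)'/Q_i'$ lie in $[1/2,3/2]$, and $Q_i^*$ has the same asymptotes as $Q_i$. Conditions 3 and 4 follow.

**Step 3. The displacement.** Over any subinterval of $[0,\pi]$, integration by parts gives

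$$
\int\sin^{2q}(\varphi)\cos(m\varphi)\{\beta(M\varphi)-1\}\,d\varphi=O(m/M),\qquad \int\sin^{2q}(\varphi)\cos(m\varphi)\,d\varphi=O(1/m).
$$

Since $m^2/M\to0$, it follows that $|F^*-\Phi|\le CR/m$ on $[-R,R]$. This bound tends to zero.

Now take two consecutive zeros of $\cos(m\varphi)$ that enclose $\pi/2$. Between them $\sin^{2q}\varphi\ge1/2$ for large $n$, so the second integral has modulus at least $1/m$. One of the two zeros therefore corresponds to a point $\lambda_0$ with

$$
|\lambda_0|\le\pi R/m,\qquad |F^*(\lambda_0)-\Phi(\lambda_0)|\ge cR/m .
$$

Put $\theta_{n,k}=F^*(\lambda_0)$, which tends to $1/2$ uniformly in $k$. We have $P_i^*(\theta_{n,k})=P_i(\Phi(\lambda_0))+h_i(\lambda_0)$. By Condition 3,

$$
|P_i^*(\theta_{n,k})-P_i(\theta_{n,k})|\ge cR/m-n^{-3}.
$$

The bound $m\le Ck\log n$ completes the proof. ∎

**Remark 1.** Douglas (2001) and He (2024) condition on the rest score. That event is a polynomial of degree $n-1$ in the responses, so their argument is unavailable here. Our use of small, rapid oscillations to meet exact constraints is in the spirit of Nash (1954). Lemma 4 ends by solving a linear system for a change of latent density, a device also used by Cui and Xu (2026).

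## 4. Discussions

Asymptotic identifiability does not require any examinee to take a long test. In a varied bank, the distributions of all four-item booklets determine every IRF in the limit. Three-item booklets do not. In particular, every logistic or normal ogive bank of the form (3) has a monotone alternative under which each IRF is displaced by a fixed amount, yet every population residual of order at most three is zero.

The rates show that a larger bank is a weak substitute for a longer booklet. Doubling $k$ has the same effect on the rate as replacing $n$ by $n^2$ for logistic items, or by $n^4$ for normal ogive items. Thus two families that are often treated as interchangeable have different orders of ambiguity.

These results concern population margins and do not address sampling error. The constants have not been optimized, and the displacement constructed in Theorem 1 is small. The upper bound in Theorem 3 is proved on compact trait intervals and for $k\le n^{c_0}$. We make no claim of sharpness for larger $k$.

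## Appendix

Section A states the lemmas, Section B proves them, and Section C proves Proposition 1.

### A. Lemmas

**Lemma 1.** *Let $J=[-3,3]$. There exist a continuous function $\beta\ge0$ with $\beta\not\equiv0$, a continuous function $W>0$ with $W\not\equiv1$, and a bounded linear operator $\mathsf L$ on $C^1(J)$ with the following properties.*

*(i) $W(\pm3)=1$, and $\mathsf Lr$ has the same values and derivatives as $r$ at $\pm3$.*

*(ii) If $\ell_1,\ell_2,\ell_3$ are affine and $r_1,r_2,r_3\in C^1(J)$ satisfy $\int\beta r_j=\int x\beta r_j=0$, then*

$$
\int_J\prod_{j=1}^3(\ell_j+\mathsf Lr_j)\,W\,du=\int_J\prod_{j=1}^3(\ell_j+r_j)\,dx .
$$

**Lemma 2.** *Consider a spread sequence, with $X$ and $\Gamma$ as in (4). There are $c_1,c_2>0$ such that, with $\Omega=c_1\Omega_n$ and $\eta=n^{-c_2}$, for all large $n$ we have $e^{-\Omega^2/2}\le\eta$ and the following hold.*

*(i) Some real score $U$, with nonnegative item weights and size at most $\eta$, satisfies $\|U-\Gamma(X)\|_2\le\eta$.*

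*(ii) There are a function $0\le\chi\le1$ and scores $V_t$, $|t|\le\Omega$, piecewise constant in $t$ and of size at most $\eta$, such that*

$$
\|X\{1-\chi(X)\}\|_4\le\eta,\qquad \|V_t-\mathrm iXe^{\mathrm itX}\chi(X)\|_p\le\sqrt p\,\eta\quad\text{for all }p\ge2 .
$$

In the next two lemmas, the $Q_i$ are as in Example 1 or 2, $R=(\log n)/\Omega_n$, $M=n^6$, and $n$ is large.

**Lemma 3.** *There are an integer $d$ with $\log n\le d\le C\log n$, polynomials $Q_{i,d}$ of degree at most $d$, and $C^1$ functions $h_i$ supported in $(-R,R)$ such that:*

*(i) $|h_i|\le n^{-3}$ and $|h_i'|\le Q_i'/2$;*

*(ii) $Q_i+h_i=Q_{i,d}$ at $\lambda=R\cos\varphi$ whenever $M\varphi\in[3\pi/8,5\pi/8]+\pi\mathbb Z$;*

*(iii) $\big|\int\{\prod_{i\in S}(Q_i+h_i)-\prod_{i\in S}Q_i\}\,\phi\,d\lambda\big|\le e^{-n^3}$ for all $S$.*

**Lemma 4.** *Let $\epsilon_S$, $S\subseteq\{1,\dots,n\}$, be real numbers with $|\epsilon_S|\le e^{-n^3}$. There are $C^1$ functions $\tilde h_i$ and a continuous function $\tilde\sigma$, all supported in $[R,R+2]$, such that $|\tilde h_i'|\le Q_i'/2$, $|\tilde\sigma|\le\phi/2$, and*

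$$
\int\prod_{i\in S}(Q_i+\tilde h_i)\,(\phi+\tilde\sigma)\,d\lambda=\int\prod_{i\in S}Q_i\,\phi\,d\lambda+\epsilon_S\quad\text{for all }S .
$$

### B. Proofs of Lemmas

#### B1. Proof of Lemma 1

**Step 1. Reduction.** A *strand* is a triple $(u,\xi,w)$ of functions on a closed subinterval of $J$, where $u$ and $\xi$ are smooth, $u'>0$, and $w$ is continuous and positive. We construct finitely many strands for which the ranges of the functions $u$ are disjoint subsets of $J$. On each range, put

$$
(\mathsf Lr)(u(x))=\xi(x)r(x),\qquad W(u(x))=w(x)/u'(x).
$$

Off the ranges, put $\mathsf Lr=0$. The values of $W$ there are chosen last.

Let $v(u,\xi)=(\xi,\xi u,\xi u^2,\xi^2,\xi^2u,\xi^3)$. We will arrange that

$$
\sum_{\text{strands defined at }x}w(x)\,v(u(x),\xi(x))=v(x,1)-\beta(x)(1,x,0,0,0,0),\qquad x\in J, \tag{11}
$$

$$
\int_Ju^pW(u)\,du=\int_Jx^p\,dx,\qquad p=0,1,2,3. \tag{12}
$$

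These identities imply (ii). To see this, expand the products. Terms with no factor $r_j$ agree by (12). Terms with two or three such factors agree by the last three coordinates of (11). Terms with one such factor agree by the first three coordinates, since $r_j$ is orthogonal to $\beta$ and $x\beta$.

The parameters $\rho,\epsilon,\epsilon',\epsilon''$ below are chosen in that order, each sufficiently small in terms of its predecessors. Unsubscripted constants do not depend on them.

**Step 2. Six main strands.** Fix a nonzero, even, smooth function $\beta_1$ with values in $[0,1/2]$ and support in $[-1,1]$. Put

$$
\beta(x)=\beta_1(x/\rho),\qquad t(x)=(1-x^2/9)^2,\qquad s=1-\rho^5t^2,\qquad u_0=x/s .
$$

Then $u_0$ is an increasing diffeomorphism of $J$.

Call the points $0,\pm1,\pm2$ *sites*. Choose a smooth $\psi:J\to[0,1]$ that vanishes when $u_0(x)$ is within $\epsilon$ of a site, and equals one when $u_0(x)$ is at least $2\epsilon$ from all sites. On each of the six intervals where $u_0(x)$ is at least $\epsilon$ from all sites, take the strand

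$$
(u,\xi,w)=\big(u_0,\ \psi/s,\ (1-\beta)s^3\big).
$$

Subtracting these contributions from the right side of (11) leaves the vector $(A_0,A_1,A_2,B_0,B_1,H)$, where

$$
\begin{aligned}
A_0&=(1-\beta)(1-\psi s^2),&A_1&=(1-\beta)x(1-\psi s),&A_2&=x^2\{1-(1-\beta)\psi\},\\
B_0&=1-(1-\beta)\psi^2s,&B_1&=x\{1-(1-\beta)\psi^2\},&H&=1-(1-\beta)\psi^3 .
\end{aligned}
$$

Put $\hat A_p=A_p/t$, $\hat B_p=B_p/t^2$ and $\hat H=H/t^3$. Near $\pm3$ we have $\beta=0$ and $\psi=1$, so these functions extend smoothly to $J$, with $\hat B_0>0$.

Let $y=\hat B_1/(2\hat B_0)$. For $j\in\{-2,0,2\}$, define $a_j(x)$ and $b_j(x)$ by

$$
\sum_ja_jj^p=\hat A_p\quad(p=0,1,2),\qquad b_{\pm2}=\tfrac14\hat B_0(1\pm y)^2,\qquad b_0=\tfrac12\hat B_0(1-y^2).
$$

Then $\sum_jb_j=\hat B_0$ and $\sum_jjb_j=\hat B_1$. We claim that

$$
b_j>0\text{ on }J,\qquad \int_Ja_j^2/b_j\,dx\le C\rho^5. \tag{13}
$$

Where $\psi=1$, we have $B_0\ge\beta+\rho^5t^2/2$, $B_1=x\beta$ and $|A_p|\le C(\rho^5t^2+\rho^2\beta)$. Hence $|y|\le1/2$ and $a_j^2/b_j\le C(\rho^5+\rho^4\beta)$. This bound has integral $O(\rho^5)$.

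The set where $\psi<1$ has length $O(\epsilon)$. On it,

$$
B_0\ge1-s\ge c\rho^5,\qquad |x|\le s(2+2\epsilon)\le2-c\rho^5,\qquad |B_1|\le|x|B_0 .
$$

So $b_j>0$ there, and $a_j^2/b_j$ is bounded in terms of $\rho$ alone. Taking $\epsilon$ small proves (13).

**Step 3. Fifteen further strands.** For each $j\in\{-2,0,2\}$ and $x\in J$, we construct five weighted points $\zeta$ whose first three moments are $a_j$, $b_j$ and $\hat H/3$.

Give weight $\epsilon'$ to each of $\zeta=1,2,3$. The other two points are to have total weight $a_j^2/b_j+\epsilon$ and moments

$$
a_j-6\epsilon',\qquad b_j-14\epsilon',\qquad \hat H/3-36\epsilon' .
$$

For small $\epsilon'$, the implied variance is positive throughout $J$. Any mean, positive variance and skewness $\varsigma$ are attained by a two-point law, whose standardized points are the roots of $z^2-\varsigma z-1$. The two points and their weights therefore exist and are smooth in $x$.

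We now have fifteen triples $(j_m,\zeta_m,w_m)$ with

$$
\sum_{m=1}^{15}w_m\,v(j_m,\zeta_m)=(\hat A_0,\hat A_1,\hat A_2,\hat B_0,\hat B_1,\hat H). \tag{14}
$$

Replace $j_m$ by $u_m(x)=j_m+\epsilon''(x+7m)$. The ranges of the $u_m$ are disjoint and lie in the intervals $(j_m,j_m+\epsilon)$. The resulting error in (14) tends to zero uniformly as $\epsilon''\to0$.

The nine vectors $v(j,\zeta)$ with $j\in\{-2,0,2\}$ and $\zeta\in\{1,2,3\}$ span $\mathbb R^6$, by polynomial interpolation on this grid. Their perturbed matrix therefore has a bounded continuous right inverse. For small $\epsilon''$, a continuous change of at most $\epsilon'/2$ in these nine weights restores (14).

Adding the strands $(u_m,t\zeta_m,w_m)$ on $J$ gives (11). By (13), their total weight is $O(\rho^5)$.

At every endpoint of a range inside $J$, we have $\xi=\xi'=0$. Hence $\mathsf L$ is bounded on $C^1(J)$. At $\pm3$, the main strands have $u'=\xi=w=1$ and $\xi'=0$. This gives (i).

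**Step 4. The moments of $W$.** Extend $W$ to a positive continuous function on $J$, adding mass at most $\rho^5$. With $\epsilon\le\rho^5$, the shortfall in (12) is $\int\beta x^p\,dx+O(\rho^5)$.

For each site $j$, add a nonnegative continuous bump supported in $(j-\epsilon,j)$. Give mass $\frac1{10}\int\beta x^2$ to each nonzero site, and mass $\int\beta-\frac25\int\beta x^2$ to the site $0$. Now (12) holds up to $O(\rho^5)$.

The moment matrix of four of the normalized bumps is close to a fixed invertible Vandermonde matrix. Changing their masses by $O(\rho^5)$ therefore makes (12) exact. The masses stay positive, since each was at least $c\rho^3$. Finally, $(-\epsilon,0)$ has mass at least $c\rho>\epsilon$, so $W\not\equiv1$. ∎

#### B2. Proof of Lemma 2

For $(a,b)\in\mathcal R$, let $U_{a,b}$ be the mean of the $\tilde Y_i$ over the items whose parameters are within $n^{-\tau}$ of $(a,b)$. Its size is at most $Cn^{-\tau/2}$. Its conditional mean is uniformly within $Cn^{-\tau}$ of $G(a(\Lambda-b))$. Taking $U=U_{a_0,b_0}$ proves (i) for small $c_2$.

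For (ii), consider classes of functions of $\lambda$ indexed by an integer $d\ge1$. Call them *accessible* if for every $A>0$ there is $B>0$ such that, for all $d$, each function in the $d$th class is uniformly within $e^{-Ad}$ of a finite sum

$$
\sum_lz_l\,G(a_l(\lambda-b_l)),\qquad (a_l,b_l)\in\mathcal R,\qquad \sum_l|z_l|\le e^{Bd}. \tag{15}
$$

Linear combinations with absolute coefficient sum at most $e^{Cd}$ preserve accessibility.

**Step 1. Extracting Taylor coefficients.** Suppose $H_z=\sum_jz^jH^{(j)}$ with $\sup|H^{(j)}|\le2^j$, and suppose the $H_z$ with $0\le z\le z_0$ are accessible for some $z_0>0$. We claim that the $H^{(j)}$ with $j\le2d$ are accessible.

Let $N=4d$ and $0<\rho\le\min(z_0,1/4)$. Interpolate $H_z$ at $z=\rho l/N$, $l=0,\dots,N$. By Lagrange's formula, the coefficient of $z^j$ in the interpolant is a combination of these values with absolute coefficient sum at most

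$$
\rho^{-j}\sum_{l=0}^N\frac{2^NN^N}{l!\,(N-l)!}\le(4e)^N\rho^{-j}.
$$

At the nodes, the Taylor remainder after degree $N$ is at most $(2\rho)^N$. The extracted coefficient is therefore within $(8e)^{4d}\rho^{2d}$ of $H^{(j)}$. Taking $\rho$ small in terms of $A$ proves the claim.

**Step 2. Logistic items.** Let $H_z=X/(1-zX)$. It equals $G(a_0(\Lambda-b))/(1-z)$ when $e^{-a_0(b-b_0)}=1-z$. By Step 1, the powers $X,\dots,X^{2d+1}$ are accessible.

Put $\chi=1$. For $|t|\le d/20$, the functions $\mathrm iX\sum_{l<d}(\mathrm itX)^l/l!$ are accessible. They differ from $\mathrm iXe^{\mathrm itX}$ by at most $|t|^d/d!\le e^{-d}$.

**Step 3. Normal ogive items.** The functions $\Phi(a'X+b')$ with $(a',b')$ near $(1,0)$ have the form (15). Their second derivatives in $(a',b')$ are uniformly bounded. Difference quotients therefore show that

$$
H_z=X^pe^{-(1-z)X^2/2},\qquad p=0,1,
$$

are accessible for small $z\ge0$.

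Here $H^{(j)}=X^pe^{-X^2/2}(X^2/2)^j/j!$, which is bounded by $2^j$. Also $2^jj!/d^j\le4^{2d}$ for $j\le2d$. By Step 1, the functions $e_m=(X/\sqrt d)^me^{-X^2/2}$, $m\le4d$, are accessible.

Put

$$
\chi(x)=e^{-x^2/2}\sum_{j\le d}\frac{(x^2/2)^j}{j!}.
$$

Then $0\le\chi(x)\le\min(1,2^de^{-x^2/4})$, and $1-\chi(x)\le(x^2/2)^{d+1}/(d+1)!$. Since $X$ is normal, splitting at $X^2=d/4$ gives $\|X\{1-\chi(X)\}\|_4\le Ce^{-cd}$.

Let $|t|\le\sqrt d/20$. The function $\mathrm iX\chi(X)\sum_{l<d}(\mathrm itX)^l/l!$ is a combination of the $e_m$ with absolute coefficient sum at most $\sqrt d\,e^{d/2+|t|\sqrt d}$. It is therefore accessible. Its distance from $\mathrm iXe^{\mathrm itX}\chi(X)$ is at most

$$
\sup_x\ |x|\Big(\frac{e|x|}{20\sqrt d}\Big)^d2^de^{-x^2/4}\le2(\sqrt e/5)^d\le2e^{-d}.
$$

**Step 4. Passing to scores.** In both examples, take $A=1$. Then $\mathrm iXe^{\mathrm itX}\chi(X)$ is within $3e^{-d}$ of a sum (15), with a fixed $B$. This function is continuous in $t$ for the uniform norm. Allowing error $4e^{-d}$, we may therefore choose the sum to be piecewise constant in $t$.

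Define $V_t=\sum_lz_lU_{a_l,b_l}$, and take $d=\lfloor\tau\log n/(4B)\rfloor$. The size of $V_t$ is at most $Cn^{-\tau/4}$. Its conditional mean is within $4e^{-d}+Cn^{-3\tau/4}$ of the target. By Hoeffding's inequality, its fluctuation about that mean has $L^p$ norm at most $C\sqrt p\,n^{-\tau/4}$. Choosing $c_1$ and then $c_2$ sufficiently small proves the lemma. ∎

#### B3. Proof of Lemma 3

The logistic function is holomorphic and bounded by one for $|\operatorname{Im}z|\le\pi/2$. The function $\Phi$ is entire, with $|\Phi(x+\mathrm iy)|\le1+|y|e^{y^2/2}$. So for a fixed $\rho>1$, each $Q_i(Rz)$ is holomorphic and bounded by $n^C$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho$.

By Bernstein's bound (Trefethen, 2013, Theorem 8.1), the $j$th cosine coefficient of $Q_i(R\cos\varphi)$ has modulus at most $2n^C\rho^{-j}$. Let $Q_{i,d}$ be the truncation of this series at degree $d$. Then $e_i=Q_{i,d}-Q_i$ has $C^1$ norm at most $n^Cd\rho^{-d}$ as a function of $\varphi$. Directly from (3),

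$$
Q_i'\ge n^{-C}\quad\text{and}\quad\phi\ge n^{-C}\quad\text{on }[-R,R+2]. \tag{16}
$$

For $l=0,\dots,n$, define the decreasing sets

$$
I_l=\Big\{y:\Big|y-\frac\pi2\Big|\le\frac\pi4-\frac{\pi l}{8n}\Big\}+\pi\mathbb Z .
$$

For $l\ge1$, choose even $\pi$-periodic functions $\psi_l,\beta_l$ with $C^1$ norms at most $Cn^2$, such that:

- $\psi_l$ equals one on $I_l$ and vanishes off $I_{l-1}$;
- $\beta_l$ has mean one and vanishes off $I_{l-1}\setminus I_l$.

Let $w(\varphi)=R\sin\varphi\;\phi(R\cos\varphi)$. Let $\Pi$ be the orthogonal projection of $L^2(0,\pi)$ onto the cosine polynomials of degree less than $M$. Define

$$
g_l=\psi_l(M\varphi)\,e_l\,w,\qquad h_l=\frac{g_l-\beta_l(M\varphi)\,\Pi g_l}{w}.
$$

Then $h_l=e_l$ when $M\varphi\in I_l$, and $h_l=0$ when $M\varphi\notin I_{l-1}$. Since $I_n=[3\pi/8,5\pi/8]+\pi\mathbb Z$, this proves (ii).

On the support of $h_l$ we have $\sin\varphi\ge1/(2M)$. Thus $1/w$, $|w'|$ and $|d\varphi/d\lambda|$ are at most $n^C$ there. Also $\|\Pi g\|_{C^1}\le CM^2\sup|g|$. So the $C^1$ norm of $h_l$ as a function of $\lambda$ is at most $n^Cd\rho^{-d}$, with $C$ independent of $d$. By (16), taking $d=\lceil C'\log n\rceil$ with $C'$ large proves (i).

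By (10), $h_lw$ is orthogonal to every cosine polynomial of degree less than $M$. On the support of $h_l$, we have $Q_j+h_j=Q_{j,d}$ for all $j<l$. Telescoping gives

$$
\prod_{i\in S}(Q_i+h_i)-\prod_{i\in S}Q_i=\sum_{l\in S}h_l\prod_{j\in S,\,j<l}Q_{j,d}\prod_{j\in S,\,j>l}Q_j .
$$

Replace each $Q_j$ in the last product by $Q_{j,n^4}$. Each summand becomes $h_l$ times a polynomial of degree at most $n^5<M$, so its integral against $w$ vanishes.

On the support of $h_l$, the factors $Q_{j,d}$ and $Q_j$ in the display lie in $[0,1]$, by (i). The replacement therefore changes the total integral by at most $n^C\rho^{-n^4}\le e^{-n^3}$. This proves (iii). ∎

#### B4. Proof of Lemma 4

Let $\nu=n^3$ and $N=e^{An}$, where $A\ge2$ is a large constant. Put

$$
\chi(\lambda)=\{1-(\lambda-R-1)^2\}_+^\nu,\qquad g_T(\lambda)=\prod_{i\in T}\cos(3^iN\lambda)\quad\text{for }T\subseteq\{1,\dots,n\}.
$$

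Define

$$
\tilde h_i=N^{-2}\chi\,g_{\{i\}},\qquad \tilde\sigma=\chi\sum_Ty_T\,g_T,
$$

with real coefficients $y_T$ to be determined. By (16), $|\tilde h_i'|\le N^{-2}(2\nu+3^nN)\le Q_i'/2$ on $[R,R+2]$.

Let $F$ be $\prod_{i\in S}Q_i$ or $\phi\prod_{i\in S}Q_i$. It is holomorphic and bounded by $C^n$ in a fixed strip $|\operatorname{Im}\lambda|\le r_0\le1$. Integrate by parts $\nu$ times and apply Cauchy's estimate. For $1\le j\le n+1$ and $|\omega|\ge N$, this gives

$$
\Big|\int\chi^jFe^{\mathrm i\omega\lambda}\,d\lambda\Big|\le2\,\nu!\,(r_0N)^{-\nu}\,5^{\nu(n+1)}C^n\le2^{-n}e^{-n^3}, \tag{17}
$$

provided $A$ is large.

A sum $\sum_i\delta_i3^i$ with $\delta_i\in\{0,\pm1,\pm2\}$ vanishes only if every $\delta_i$ is zero. So $g_Tg_{T'}$ has constant Fourier term $2^{-|T|}$ if $T=T'$, and zero otherwise. Its other frequencies have modulus at least $N$, and its absolute Fourier coefficients sum to one.

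Expand the products in the statement and use (17). The required identities become a linear system $\mathsf Ay=b$, where $|b_S|\le2e^{-n^3}$ and

$$
\mathsf A_{S,T}=\int\chi g_T\prod_{i\in S}(Q_i+\tilde h_i)
=\mathbf 1\{T\subseteq S\}\,(2N^2)^{-|T|}\int\chi^{1+|T|}\prod_{i\in S\setminus T}Q_i+O(e^{-n^3}).
$$

Divide column $T$ by $(2N^2)^{-|T|}\int\chi^{1+|T|}$, which is at least $e^{-Cn^2}$. The main term becomes $\mathsf I+\mathsf N$. The entries of $\mathsf N$ lie in $[0,1]$ and vanish unless $T\subsetneq S$. Hence $\mathsf N^{n+1}=0$, and $(\mathsf I+\mathsf N)^{-1}$ has maximum absolute row sum at most $(n+1)2^{n^2}$.

The rescaled error matrix has norm at most $e^{Cn^2-n^3}$. Thus $\mathsf A$ is invertible for large $n$, and $\max_T|y_T|\le e^{Cn^2-n^3}$. By (16), $|\tilde\sigma|\le\phi/2$. ∎

### C. Proof of Proposition 1

Conditions 1 and 2 hold by construction. With $\lambda=\Phi^{-1}(\theta)$, we have $P_i'(\theta)=Q_i'(\lambda)/\phi(\lambda)$. This is positive and jointly continuous in $\theta$ and the item parameters, which range over a compact set. Conditions 3 and 5 follow.

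For $\lambda<-C_0$, we have $0\le Q_i(\lambda)-\kappa_i\le G((\lambda+C_0)/C_0)$. A symmetric bound holds in the upper tail. This gives Condition 4.

For a spread sequence, $G(a_0(\Phi^{-1}(\theta)-b))$ is recurrent for every $b$ in an interval. Suppose $f\in L^2(\phi\,d\lambda)$ satisfies

$$
\int f(\lambda)\,G(a_0(\lambda-b))\,\phi(\lambda)\,d\lambda=0
$$

for all such $b$. The left side is analytic in $b$, so it vanishes for every real $b$. Differentiating shows that the convolution of $f\phi$ with $G'(a_0\,\cdot)$ is zero. The Fourier transform of $G'$ is $e^{-t^2/2}$ or $\pi t/\sinh(\pi t)$, and neither has a real zero. Hence $f=0$, which proves Condition 6. ∎
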